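# A Short Proof of the Qin–Kang Convergence Theorem for Variational Inequality Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Kang proved that an explicit viscosity method in a real Hilbert space converges strongly to a common solution of a fixed point problem for a strict pseudo-contraction and two variational inequalities with inverse-strongly monotone mappings, provided that such a solution exists and six control conditions hold. We derive their full theorem from one inequality and one weak compactness argument. The proof needs no preliminary bound on the iterates, no asymptotic regularity of the whole sequence, and none of the lemmas of Suzuki, Maingé, Xu or Bruck. It also works under weaker control conditions.

2020 Mathematics Subject Classification: 47H05, 47H09, 47J25

Key words and phrases: Viscosity approximation, strict pseudo-contraction, inverse-strongly monotone mapping, variational inequality, strong convergence.

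## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $I$ for the identity, $F(T)$ for the fixed point set of a mapping $T$, and $\rightharpoonup$ for weak convergence. Each inequality in the following definitions is required for all $x,y\in C$.

(a) $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2.$$

(b) $f:C\to C$ is a *$\tau$-contraction*, where $0<\tau<1$, if
$$\|f(x)-f(y)\|\le\tau\|x-y\|.$$
A mapping that satisfies this inequality with $\tau=1$ is *nonexpansive*.

(c) $S:C\to C$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2.$$
In this case we put $S_k=kI+(1-k)S$.

The solution set of the variational inequality for $A$ is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

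Three textbook facts are used without proof. The first is Banach's contraction principle. The second is that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The third is that the metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and that, for $x\in D$ and $z\in H$,
$$x=P_Dz\iff\langle z-x,y-x\rangle\le0\quad\text{for all }y\in D.\tag{1.1}$$

Iiduka and Takahashi [11] and Yao and Yao [20] used iterations of Halpern's type [8] to find a fixed point of a nonexpansive mapping that also solves a variational inequality. Using Moudafi's viscosity method [13], Qin and Kang obtained the following result.

**Theorem 1.1** ([15, Theorem 2.1]). *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Let $f:C\to C$ be a $\tau$-contraction and $S:C\to C$ a $k$-strict pseudo-contraction, and suppose that*
$$\mathcal F:=F(S)\cap VI(C,A)\cap VI(C,B)\ne\emptyset.$$
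*Starting from $x_1\in C$, define*
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_C(x_n-\mu_nBx_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n[\delta_{(1,n)}S_kx_n+\delta_{(2,n)}y_n+\delta_{(3,n)}z_n],\end{cases}\tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n,\delta_{(i,n)}\in[0,1]$ and*

(C1) $\alpha_n+\beta_n+\gamma_n=\delta_{(1,n)}+\delta_{(2,n)}+\delta_{(3,n)}=1$;

(C2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C3) $a\le\lambda_n\le2\alpha$ *and* $b\le\mu_n\le2\beta$ *for some* $a,b>0$;

(C4) $\lambda_{n+1}-\lambda_n\to0$ *and* $\mu_{n+1}-\mu_n\to0$;

(C5) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C6) $\delta_{(i,n)}\to\delta_i\in(0,1)$ *for* $i=1,2,3$.

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in\mathcal F$ satisfying*
$$\langle f(\bar x)-\bar x,x-\bar x\rangle\le0\quad\text{for all }x\in\mathcal F.\tag{1.3}$$

The proof in [15] first bounds the iterates. It then compares consecutive steps in order to obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [17]. Weak cluster points are identified through Bruck's lemma on convex combinations [7], and Xu's lemma on real sequences [18] gives the conclusion.

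Other routes to theorems of this kind are known, and they avoid conditions such as (C4). General results were given by Hirstoaga [10], Aoyama and Kohsaka [1], and Aoyama and Toyoda [2]. Two methods are closest to ours.

The first is due to Maingé [12]. One bounds the iterates and argues in two cases, according to whether the distance to $\bar x$ is eventually monotone. If it is not, one follows the indices at which it increases. Saejung and Yotkaew [16] and He and Yang [9] packaged this argument in lemmas on real sequences. A related level-crossing lemma appears in [3, Lemma 3.1].

The second method also begins by bounding the iterates. It places the residual, divided by $\alpha_n$, inside the error term of Xu's lemma, and shows that the upper limit of this term is finite and then that it is nonpositive. This device is known from the literature on proximal and splitting algorithms, although we cannot name its first appearance.

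We borrow the selection of indices from the first method and the division by $\alpha_n$ from the second. The simplification comes from selecting the steps at which $\|x_n-\bar x\|^2$ *fails to contract by the factor $1-(1-\tau)\alpha_n$*, and from keeping a quadratic term that is usually discarded. At these steps a single inequality bounds the iterate, makes all residuals small, and contradicts (1.3) unless the iterate is close to $\bar x$. All other steps contract by definition. Thus the boundedness step, the monotone case and the lemmas on real sequences all become unnecessary.

We need only the following elementary facts about the mappings. They are well known (see [4, 6, 11, 21]), and we include their proofs.

**Lemma 1.1.**

(i) *If $S:C\to C$ is a $k$-strict pseudo-contraction, then $S_k$ is nonexpansive and $F(S_k)=F(S)$.*

(ii) *If $A:C\to H$ is $\alpha$-inverse-strongly monotone and $0<\lambda\le2\alpha$, then $P_C(I-\lambda A)$ is nonexpansive and its fixed point set is $VI(C,A)$.*

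(iii) *If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex.*

*Proof.* (i) With $p=x-y$ and $q=Sx-Sy$,
$$\|kp+(1-k)q\|^2=k\|p\|^2+(1-k)\big(\|q\|^2-k\|p-q\|^2\big)\le\|p\|^2.$$
Moreover, $I-S_k=(1-k)(I-S)$.

(ii) With $p=x-y$ and $q=Ax-Ay$,
$$\|p-\lambda q\|^2\le\|p\|^2-\lambda(2\alpha-\lambda)\|q\|^2\le\|p\|^2.$$
Now use the nonexpansiveness of $P_C$ and (1.1).

(iii) A point $x\in C$ is fixed if and only if $\|x-Ty\|^2-\|x-y\|^2\le0$ for all $y\in C$; for sufficiency take $y=x$. For each $y$, the left side is a continuous affine function of $x$. ∎

## 2. Main results

Put
$$T_{0,n}=I,\qquad T_{1,n}=S_k,\qquad T_{2,n}=P_C(I-\lambda_nA),\qquad T_{3,n}=P_C(I-\mu_nB),$$
and let $t_{0,n}=\beta_n$ and $t_{i,n}=\gamma_n\delta_{(i,n)}$ for $i=1,2,3$. Under (C1), the algorithm (1.2) reads
$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=0}^3t_{i,n}T_{i,n}x_n,\qquad\sum_{i=0}^3t_{i,n}=1-\alpha_n.\tag{2.1}$$

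**Theorem 2.1.** *Assume the hypotheses of Theorem 1.1, with* (C4)–(C6) *replaced by*

(W) *for each $i$, $t_{i,n}>0$ for all large $n$ and $\alpha_n/t_{i,n}\to0$.*

*Then* (1.3) *has a unique solution $\bar x\in\mathcal F$, and $\{x_n\}$ converges strongly to $\bar x$.*

*Proof.* By Lemma 1.1, each $T_{i,n}$ is a nonexpansive self-mapping of $C$ that fixes every point of $\mathcal F$, and $\mathcal F$ is closed and convex. The contraction $P_{\mathcal F}f$ has a unique fixed point $\bar x$, which by (1.1) is the unique solution of (1.3) in $\mathcal F$. Write
$$c=1-\tau,\qquad u=f(\bar x)-\bar x,\qquad s_n=\|x_n-\bar x\|^2,\qquad r_n=\sum_{i=0}^3t_{i,n}\|T_{i,n}x_n-x_{n+1}\|^2.$$

**Step 1:** *For every $n$,*
$$s_{n+1}-(1-c\alpha_n)s_n\le2\alpha_n\langle u,x_{n+1}-\bar x\rangle-c\alpha_ns_{n+1}-r_n.\tag{2.2}$$

Since $\|f(x_n)-f(\bar x)\|\le\tau\|x_n-\bar x\|$, we have
$$2\langle f(x_n)-\bar x,x_{n+1}-\bar x\rangle\le\tau(s_n+s_{n+1})+2\langle u,x_{n+1}-\bar x\rangle.$$
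Since $\|T_{i,n}x_n-\bar x\|^2\le s_n$, the identity $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ gives
$$2\langle T_{i,n}x_n-\bar x,x_{n+1}-\bar x\rangle\le s_n+s_{n+1}-\|T_{i,n}x_n-x_{n+1}\|^2.$$
Add these inequalities with the weights $\alpha_n$ and $t_{i,n}$. By (2.1), the result is
$$2s_{n+1}\le(1-c\alpha_n)(s_n+s_{n+1})+2\alpha_n\langle u,x_{n+1}-\bar x\rangle-r_n,$$
which is (2.2).

**Step 2:** *For every $\varepsilon>0$ there is an index $m$ such that*
$$s_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)s_n\}\quad\text{for all }n\ge m.\tag{2.3}$$

Suppose that the inequality in (2.3) fails for all $n$ in an infinite set $J$. All limits in this step are taken along $J$. For $n\in J$ we have $s_{n+1}>\varepsilon$, and the left side of (2.2) is positive. Hence $\alpha_n>0$ and
$$c\varepsilon<c\|x_{n+1}-\bar x\|^2+\frac{r_n}{\alpha_n}<2\langle u,x_{n+1}-\bar x\rangle.\tag{2.4}$$
By the Cauchy–Schwarz inequality, (2.4) gives first $\|x_{n+1}-\bar x\|\le2\|u\|/c$ and then $r_n\le4\|u\|^2\alpha_n/c$. So (W) yields
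$$\|T_{i,n}x_n-x_{n+1}\|^2\le r_n/t_{i,n}\to0,\qquad i=0,1,2,3.$$
The case $i=0$ says that $x_n-x_{n+1}\to0$.

After shrinking $J$, we may assume that $x_{n+1}\rightharpoonup v\in C$, $\lambda_n\to\lambda\in[a,2\alpha]$ and $\mu_n\to\mu\in[b,2\beta]$. Then $T_{i,n}v\to v_i$ for $i=1,2,3$, where
$$v_1=S_kv,\qquad v_2=P_C(v-\lambda Av),\qquad v_3=P_C(v-\mu Bv).$$
As $T_{i,n}$ is nonexpansive,
$$\|x_{n+1}-v_i\|\le\|x_{n+1}-T_{i,n}x_n\|+\|x_n-v\|+\|T_{i,n}v-v_i\|=\|x_{n+1}-v\|+o(1).$$
Since $x_{n+1}$ is bounded along $J$ and tends weakly to $v$, it follows that
$$\|v-v_i\|^2=\|x_{n+1}-v_i\|^2-\|x_{n+1}-v\|^2-2\langle x_{n+1}-v,v-v_i\rangle\le o(1).$$
Thus $v=v_1=v_2=v_3$, and $v\in\mathcal F$ by Lemma 1.1. Passing to the limit in (2.4) gives $2\langle u,v-\bar x\rangle\ge c\varepsilon>0$, contrary to (1.3).

**Step 3:** *$s_n\to0$.*

Iterating (2.3), we obtain
$$s_{n+1}\le\max\Big\{\varepsilon,\ s_m\prod_{j=m}^n(1-c\alpha_j)\Big\},\qquad n\ge m.$$
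The product tends to zero because $\sum_j\alpha_j=\infty$. Hence $s_n\le\varepsilon$ for all large $n$, and $\varepsilon>0$ was arbitrary. ∎

**Remark 2.1.** The ingredients of the proof have the following sources.

(1) Step 1 is the computation in the last step of the proof in [15], with the polarization identity in place of the Cauchy–Schwarz inequality. We keep the terms $r_n$ and $c\alpha_ns_{n+1}$, which are lost there.

(2) Inequality (2.4) plays the role of the basic estimate for the implicit schemes of Browder [5], Moudafi [13] and Xu [19]. At a step that fails to contract, the explicit iterate can be treated like an implicit one.

(3) The two displays that give $v=v_i$ are Opial's argument [14] for the demiclosedness principle.

The theorem of Qin and Kang follows, including the endpoint values $\lambda_n=2\alpha$ and $\mu_n=2\beta$ and the possibility that some $\alpha_n$ vanish.

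**Corollary 2.1.** *Theorem 1.1 holds. It remains true if* (C4) *is deleted and* (C6) *is weakened to $\liminf_n\delta_{(i,n)}>0$ for $i=1,2,3$.*

*Proof.* By (C1), (C2) and (C5), we have $\liminf_n\beta_n>0$ and $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$. So $\liminf_nt_{i,n}>0$ for each $i$. Since $\alpha_n\to0$, condition (W) holds. ∎

**Remark 2.2.** The contribution claimed here is the proof; the redundancy of (C4) is to be expected from [1, 2, 16]. Condition (W) is simply what Step 2 uses, and it allows some of the weights $t_{i,n}$ to tend to zero.

It cannot be relaxed to boundedness of the ratios $\alpha_n/t_{i,n}$. Take $C=H=\mathbb R$, $f\equiv1$, $S=-3I$, $k=1/2$, $A=B=I$ and $\lambda_n=\mu_n=2$, so that $\mathcal F=\{0\}$. Let $\alpha_n=\gamma_n=1/(n+2)$, $\beta_n=1-2\alpha_n$ and $\delta_{(i,n)}=1/3$. Then (C1)–(C3) hold and all the ratios are at most $3$. But $x_{n+1}=\alpha_n+(1-3\alpha_n)x_n$, so $x_1=1/3$ gives $x_n=1/3$ for all $n$.

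## 3. Applications

Qin and Kang applied their theorem to common fixed points of strict pseudo-contractions and to the convex feasibility problem. We record the corresponding statements under (W).

**Theorem 3.1.** *Let $S,U_1,U_2:C\to C$ be strict pseudo-contractions with constants $k,k_1,k_2$, such that $\mathcal F:=F(S)\cap F(U_1)\cap F(U_2)\ne\emptyset$. Let $f:C\to C$ be a $\tau$-contraction. Starting from $x_1\in C$, define $x_{n+1}$ by the second line of* (1.2), *with*
$$y_n=(1-\lambda_n)x_n+\lambda_nU_1x_n,\qquad z_n=(1-\mu_n)x_n+\mu_nU_2x_n.$$
*Suppose that $a\le\lambda_n\le1-k_1$ and $b\le\mu_n\le1-k_2$ for some $a,b>0$, and that the remaining parameters lie in $[0,1]$ and satisfy* (C1), (C2) *and* (W). *Then $\{x_n\}$ converges strongly to the unique solution of* (1.3) *in $\mathcal F$.*

*Proof.* Let $A=I-U_1$. Expanding $\|U_1x-U_1y\|^2=\|(x-y)-(Ax-Ay)\|^2$ in definition (c) shows that $A$ is $(1-k_1)/2$-inverse-strongly monotone. For $0<\lambda\le1$, convexity of $C$ gives
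$$P_C(I-\lambda A)=(1-\lambda)I+\lambda U_1.$$
So $y_n$ has the form required in (1.2), and $VI(C,A)=F(U_1)$ by (1.1). The same argument applies to $B=I-U_2$, and Theorem 2.1 gives the result. ∎

**Theorem 3.2.** *For $1\le i\le N$, let $A_i:C\to H$ be $\eta_i$-inverse-strongly monotone, and let $a\le\lambda_{i,n}\le2\eta_i$ for some $a>0$. Let $f:C\to C$ be a $\tau$-contraction and $S:C\to C$ a $k$-strict pseudo-contraction, with $\mathcal F:=F(S)\cap\bigcap_{i=1}^NVI(C,A_i)\ne\emptyset$. Starting from $x_1\in C$, define*
$$x_{n+1}=\alpha_nf(x_n)+t_{0,n}x_n+t_{1,n}S_kx_n+\sum_{i=1}^Nt_{i+1,n}P_C(x_n-\lambda_{i,n}A_ix_n).$$
*Suppose that $\alpha_n,t_{0,n},\dots,t_{N+1,n}$ are nonnegative, have sum one, and satisfy* (C2) *and* (W). *Then $\{x_n\}$ converges strongly to the unique solution of* (1.3) *in $\mathcal F$.*

*Proof.* In the proof of Theorem 2.1, take $T_{i+1,n}=P_C(I-\lambda_{i,n}A_i)$ for $1\le i\le N$ and let the sums run from $0$ to $N+1$. In Step 2, shrink $J$ so that each of the $N$ sequences $\{\lambda_{i,n}\}$ converges. The rest is unchanged. ∎

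## References

[1] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* **2014** (2014), Article 17.

[2] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[4] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* **26** (2001), 248–264.

[5] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* **24** (1967), 82–90.

[6] F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.* **20** (1967), 197–228.

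[7] R. E. Bruck, Jr., Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* **179** (1973), 251–262.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[9] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* **2013** (2013), Article 942315.

[10] S. A. Hirstoaga, Iterative selection methods for common fixed point problems, *J. Math. Anal. Appl.* **324** (2006), 1020–1035.

[11] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, *Nonlinear Anal.* **61** (2005), 341–350.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

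[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[15] X. Qin and S. M. Kang, Convergence theorems on an iterative method for variational inequality problems and fixed point problems, *Bull. Malays. Math. Sci. Soc. (2)* **33** (2010), 155–167.

[16] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* **75** (2012), 742–750.

[17] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.* **305** (2005), 227–239.

[18] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc. (2)* **66** (2002), 240–256.

[19] H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.* **298** (2004), 279–291.

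[20] Y. Yao and J.-C. Yao, On modified iterative method for nonexpansive mappings and monotone mappings, *Appl. Math. Comput.* **186** (2007), 1551–1558.

[21] H. Zhou, Convergence theorems of fixed points for κ-strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.* **69** (2008), 456–462.
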